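# Limits of Efficient Individual Fairness under Graph Induced Fair Planted Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The representation constraint of Gupta and Dukkipati asks that the $d$ representatives of every node be spread evenly over the clusters. Known guarantees under their fair planted partition model bound the fraction of misclustered nodes. This says little about the constraint, because one misplaced node violates it for $d$ individuals. We determine how fair the output of a polynomial-time algorithm can be when $d$ is polynomial in the number of nodes $N$. Let $J$ be the signal per node, so that $e^{-J}$ is the usual misclustering rate. If $J\ge(1+\delta)\ln d$, the constraint can be met exactly at every node, for every representation graph of the model. If $J\le(1-\delta)\ln d$, all representation counts can be brought within $\sqrt{de^{-J}}\,N^{o(1)}$ of their targets. Improving this bound by a polynomial factor is as hard as approximating worst-case lattice problems.

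## 1 Introduction

Suppose that a large organization divides its members into working groups according to who collaborates with whom. Each member has colleagues who can speak for her, and she is promised an equal share of them in every group. A clustering algorithm that places 99% of the members correctly may still break this promise for almost everyone, since a member with a thousand representatives is affected by about ten of its mistakes.

Gupta and Dukkipati (2022) formalized the promise as the *representation constraint*. They introduced a random graph model, $\mathcal R$-PP, whose planted clusters satisfy it, and gave conditions under which spectral algorithms misplace only $o(N)$ nodes. We ask how closely the *returned* clusters can satisfy the constraint.

**Informal problem description:** We observe a $d$-regular representation graph $\mathcal R$ and a similarity graph $\mathcal G$ drawn from $\mathcal R$-PP. The *imbalance* of a clustering is the largest amount by which a node's number of representatives in a cluster differs from its fair share. Exhaustive search always finds imbalance zero. What imbalance is attainable in polynomial time, as a function of the signal $J$ in $\mathcal G$?

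**Contributions and results:** *First*, we show that rounding a linear program gives imbalance $(1+\sqrt{de^{-J}})N^{o(1)}$ (Theorem 4.1).

*Second*, we give a polynomial-time algorithm with imbalance exactly zero when $J\ge(1+\delta)\ln d$ (Theorem 4.2). It needs no rank, expansion or uniqueness assumption on $\mathcal R$, and it keeps the misclustering rate $e^{-J}N^{o(1)}$. The obvious route to exact fairness, recovering every planted label by a standard method, needs $J\ge\ln N$.

*Third*, we prove that both results are optimal under a standard lattice assumption (Theorem 4.3). For $J\le(1-\delta)\ln d$, no efficient algorithm improves on $\sqrt{de^{-J}}$ by a polynomial factor, even if its clusters may be unrelated to the planted ones. Exact individual fairness therefore has a sharp computational threshold at $J=\ln d$.

**Related work:** For disjoint protected groups (Chierichetti et al., 2017), fair partitions are easy to write down. Kleindessner et al. (2019) analyze spectral clustering in that setting, and Chakraborty et al. (2025) study how to repair a given clustering. Methods for the individual constraint relax it (Gupta and Dukkipati, 2022) or use a regularizer (Ghodsi et al., 2024). We know of no earlier work on the optimal imbalance under $\mathcal R$-PP. In the ordinary planted partition model, the rate $e^{-(1+o(1))J}$ is due to Zhang and Zhou (2016) and Gao et al. (2017). The exact recovery threshold $J=\ln N$ is due to Abbe et al. (2016) and Mossel et al. (2016). Our scoring step follows this line of work.

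Our problem is a form of discrepancy minimization with a noisy hint. Without a hint, Charikar et al. (2011) proved square-root hardness, and we borrow their amplification by Hadamard matrices. Ghoshal et al. (2024) study approximate constraint satisfaction with noisy advice. Vafa and Vaikuntanathan (2025) base the hardness of random discrepancy problems on lattices. The last step of our reduction is the standard argument that collision resistance survives leakage (see Katz and Vaikuntanathan, 2009).

Exact repair resembles decoding. We count minimal modifications by following violated constraints, as Dumer et al. (2015) do for codewords. The closest algorithmic result we know is by Zhao et al. (2026), who efficiently find minimum-weight corrections for any bounded-degree parity-check code. When both degrees equal $d$, their guarantee needs a noise rate of order $d^{-14}$. We treat counting constraints, for which even finding a solution is hard, and reach error rate $d^{-1-\delta}$. Our use of random weights is in the spirit of smoothed analysis (Beier and Vöcking, 2006) and priority sampling (Duffield et al., 2007).

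**Notation:** The node set is $[N]=\{1,\dots,N\}$. The adjacency matrices of $\mathcal G$ and $\mathcal R$ are $\mathbf A$ and $\mathbf R$, and $\mathcal N(i)=\{v:R_{iv}=1\}$. A *labeling* is a vector $x\in[K]^N$, and $\mathrm{cnt}_k(S,x)=|\{v\in S:x_v=k\}|$. The planted labeling is $\pi$. We write $\mathrm{err}(x)$ for the fraction of nodes on which $x$ and $\pi$ differ, minimized over renamings of the clusters. "With high probability" means with probability $1-o(1)$, uniformly over $(\mathcal R,\pi)$.

## 2 Representation constraint and the $\mathcal R$-PP model

We recall the objects introduced by Gupta and Dukkipati (2022). Let $\mathcal R$ be undirected with $|\mathcal N(i)|=d$ for all $i$. A labeling $x$ *satisfies node $i$* if $\mathrm{cnt}_k(\mathcal N(i),x)=d/K$ for every $k$. We define its imbalance as
$$\Delta(x)=\max_{i,k}\big|\mathrm{cnt}_k(\mathcal N(i),x)-d/K\big|.$$
By double counting, $\Delta(x)=0$ forces all clusters to have size $N/K$. Thus $\Delta(x)=0$ is the representation constraint for clusters of equal size.

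The *balance* $\rho_i$ of node $i$ is the ratio of its smallest count to its largest. The largest count lies in $[d/K,d]$, so
$$\Delta(x)/d\;\le\;1-\min_i\rho_i\;\le\;2K\Delta(x)/d. \tag{1}$$

Under $\mathcal R$-PP, the edges of $\mathcal G$ are independent. A pair with $R_{uv}=1$ is joined with probability $p$ if $\pi_u=\pi_v$, and $q$ otherwise. For a pair with $R_{uv}=0$, the two probabilities are $r$ and $s$. We measure the signal by
$$J=\frac dK I(p,q)+\frac{N-d}{K}I(r,s),\qquad I(a,b)=-2\ln\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big).$$

## 3 Scoring, rounding and exact repair

Both of our algorithms start from a score for each node and label. They are given $K,p,q,r,s$.

### 3.1 Scores

For a labeling $\sigma$ and a set $S\not\ni v$, let $\ell_v(k;\sigma,S)$ be the log-likelihood of $(A_{uv})_{u\in S}$ when $v$ has label $k$ and each $u$ has label $\sigma_u$. Put $\gamma=\frac14(\ln N)^{-1/4}$.

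**Algorithm 1 (Scores).**

1. Independently mark each pair $uv$ as *spectral*, *owned by $u$* or *owned by $v$*, each with probability $\gamma$. Otherwise mark it *main*.
2. Set $X_{uv}=(1-R_{uv})(A_{uv}\mathbb 1[uv\text{ is spectral}]-\gamma s)$. Apply constant-factor approximate $k$-means to the rows of the $K$ leading eigenvectors of $\mathbf X$, obtaining $\sigma^0$.
3. Let $\sigma^1_v$ maximize $\ell_v(\cdot\,;\sigma^0,\{u:R_{uv}=0,\ v\text{ owns }uv\})$.
4. Return the scores $\ell_v(k)=\ell_v(k;\sigma^1,\{u:uv\text{ is main}\})$ and labels $y_v\in\arg\max_k\ell_v(k)$.

### 3.2 Rounding

The next algorithm applies randomized rounding (Raghavan and Thompson, 1987) to a fair fractional labeling that is close to $y$ in every neighborhood.

**Algorithm 2 (Round).**

1. Choose a probability vector $(z_{vk})_{k\in[K]}$ for each node so as to minimize $\max_i\sum_{v\in\mathcal N(i)}(1-z_{v,y_v})$, subject to $\sum_{v\in\mathcal N(i)}z_{vk}=d/K$ for all $i,k$.
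2. Independently give each node $v$ label $k$ with probability $z_{vk}$.

### 3.3 Exact repair

To reach imbalance zero, we perturb the scores and then impose the constraints one at a time. Given $\eta>0$, put $\theta=N^{-\eta}/d$ and $m=\lceil3/\eta\rceil$.

**Algorithm 3 (Repair).**

1. Draw independent integers $G_v\ge0$ with $\mathrm P(G_v\ge j)=2^{-j}$. Set $\xi_v=\min(\frac12,2^{G_v}\theta)$.
2. Set $g_v(k)=\max\{e^{(\ell_v(k)-\ell_v(y_v))/2},\,\xi_v\}$ and $W(x)=\prod_v g_v(x_v)$.
3. Start from $x^0=y$. For $t=1,\dots,N$, consider the labelings that satisfy nodes $1,\dots,t$ and differ from $x^{t-1}$ in at most $2m^3$ places. Let $x^t$ maximize $W$ among them, and abort if there are none.
4. Return $x^N$.

*Remark 1 (Role of the perturbation).* The danger in Step 3 is a cascade, in which repairing one error of $y$ reopens the repair of another. The weights $\xi_v$ make some correct labels cheap to change. Informally, these cheap nodes outnumber the errors, so optimal repairs use them and seldom run into further errors. They are still rare enough for repairs to stay short. Lemmas A.2–A.4 make this precise.

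*Remark 2 (Computational complexity).* Algorithm 3 uses $N^{O(m^3)}$ arithmetic operations. This is polynomial for fixed $\eta$, but it is not meant to be practical.

## 4 Analysis

### 4.1 Assumptions

The first assumption is the one Gupta and Dukkipati use to make the planted clusters fair. We do not need their condition on the rank of $\mathbf R$.

**Assumption 4.1.** For every $i$ we have $R_{ii}=1$ and $|\mathcal N(i)|=d$, and $\Delta(\pi)=0$.

**Assumption 4.2.** For constants $K\ge2$, $\beta>0$ and $C\ge1$:

1. $N^\beta\le d=o(N)$;
2. $\frac12\ge p\ge q\ge r\ge s>0$, with $p\le Cq$ and $r\le Cs$;
3. $NI(r,s)\ge(\ln N)/C$ and $J\le C\ln N$.

### 4.2 Fairness results

**Theorem 4.1 (Imbalance of Round).** *Under Assumptions 4.1 and 4.2, with high probability Algorithm 2 returns $x$ with*
$$\Delta(x)\le\big(1+\sqrt{de^{-J}}\big)N^{o(1)},\qquad \mathrm{err}(x)\le(e^{-J}+1/d)N^{o(1)}.$$

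**Theorem 4.2 (Exact fairness of Repair).** *Fix $\delta>0$. Suppose that Assumptions 4.1 and 4.2 hold and $J\ge(1+\delta)\ln d$. With high probability, Algorithm 3 with $\eta=\beta\delta/3$ returns $x$ with*
$$\Delta(x)=0,\qquad \mathrm{err}(x)\le e^{-J}N^{o(1)}.$$

The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors of an $n$-dimensional lattice whose largest length is minimal. The *lattice assumption* is that no randomized polynomial-time algorithm approximates SIVP within a polynomial factor in the worst case. It is a standard assumption in lattice cryptography.

**Theorem 4.3 (Matching lower bound).** *Fix $\alpha,\delta>0$, and let $N$ range over the numbers $K2^j$. Let $d,p,q,r,s$ be any rational-valued functions of $N$, computable in time $N^{O(1)}$, that satisfy Assumption 4.2, $K\mid d$, $d\mid N$ and $J\le(1-\delta)\ln d$. Under the lattice assumption, no randomized polynomial-time algorithm has the following property. For all large $N$ and all $(\mathcal R,\pi)$ satisfying Assumption 4.1, on input $(\mathcal R,\mathcal G)$ it returns, with probability at least $1/2$, a labeling $x$ with*
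$$\Delta(x)\le N^{-\alpha}\sqrt{de^{-J}}.$$

The proofs are in Appendix A. For Theorem 4.2, we show that adding a constraint moves the maximizer of $W$ in only boundedly many places. For Theorem 4.3, we hide integers in the label counts of sets of slightly more than $e^J$ nodes. About $de^{-J}$ such sets fit in one neighborhood, which explains both the bound and the threshold.

### 4.3 Discussion

Together with (1), the theorems determine the best balance that can be guaranteed to every individual.

**Corollary 4.1 (Optimal efficient balance).** *Suppose that Assumptions 4.1 and 4.2 hold, $d=N^{b+o(1)}$ and $J=(c+o(1))\ln N$. If $c>b$, then $\min_i\rho_i=1$ is attainable in polynomial time. If $c<b$, then*
$$\min_i\rho_i\ge1-N^{-(b+c)/2+o(1)}$$
*is attainable, and in the setting of Theorem 4.3 the exponent $(b+c)/2$ is optimal.*

For example, take $K=2$, $d\asymp\sqrt N$, $p=q=r=a_1\ln N/N$ and $s=a_2\ln N/N$. The threshold for efficient exact fairness is $(\sqrt{a_1}-\sqrt{a_2})^2=1$. The classical threshold for exact recovery is $(\sqrt{a_1}-\sqrt{a_2})^2=2$.

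Below the threshold, Algorithm 2 labels all but $N^{1-c+o(1)}$ nodes correctly, and yet no exactly fair labeling can be found efficiently. This separates individual fairness from group fairness. If $\mathcal R$ is a disjoint union of cliques, exact fairness is trivial at every signal level. Our hard instances differ from such a union only in edges incident to $o(d)$ nodes.

## 5 Conclusion

Under the lattice assumption, the imbalance attainable efficiently under $\mathcal R$-PP is $\sqrt{de^{-J}}$ up to subpolynomial factors, until $J$ passes $\ln d$ and it becomes zero. Our results leave open **(i)** degrees $d=N^{o(1)}$, **(ii)** exact fairness in the window $J=(1+o(1))\ln d$, and **(iii)** a repair algorithm whose exponent does not depend on $\beta$ and $\delta$.

## Appendix A. Proof of Theorems 4.1–4.3

The argument has three parts.

1. We summarize the scores in one moment bound (Lemma A.1) and deduce Theorem 4.1.
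2. We show that the maximizer of $W$ is stable under adding a constraint (Lemmas A.2–A.5).
3. We encode a lattice problem in a representation graph (Lemmas A.6–A.8).

The lemmas are proved in Appendix B.

Call a set $T$ *sparse* if $|T\cap\mathcal N(i)|\le\sqrt d$ for all $i$. By regularity, this implies $|T|\le N/\sqrt d$. Define
$$\Lambda_v=\sum_{k\ne\pi_v}e^{(\ell_v(k)-\ell_v(\pi_v))/2}.$$

**Lemma A.1.** *There is $\varepsilon=e^{-J}N^{o(1)}$ with the following property. With high probability, conditionally on the marks and the non-main entries of $\mathbf A$, and after renaming the planted clusters,*
$$\mathrm E\prod_{v\in T}\Lambda_v\le\varepsilon^{|T|}\quad\text{for every sparse }T. \tag{2}$$

We work under this conditioning in Sections A.1 and A.2. Call $v$ *unreliable* if $\Lambda_v\ge1$, and let $\mathcal E$ be the set of unreliable nodes. Then $y_v=\pi_v$ outside $\mathcal E$, and $\mathrm P(T\subseteq\mathcal E)\le\varepsilon^{|T|}$ for sparse $T$.

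### A.1 Proof of Theorem 4.1

Put $j=\lceil\ln N\rceil$ and $b=j+\lceil e^2d\varepsilon\rceil$. Counting $j$-subsets of $\mathcal E\cap\mathcal N(i)$ gives
$$\mathrm P\big(|\mathcal E\cap\mathcal N(i)|\ge b\big)\le\binom dj\varepsilon^j\Big/\binom bj\le\Big(\frac{d\varepsilon}{b-j}\Big)^j\le N^{-2}.$$
So with high probability every neighborhood has at most $b$ unreliable nodes. Then $\pi$ is a feasible point of the linear program with value at most $b$.

After rounding, $\mathrm{cnt}_k(\mathcal N(i),x)$ has mean $d/K$. Its variance is at most $b$, because $z_{vk}(1-z_{vk})\le1-z_{v,y_v}$. Bernstein's inequality and a union bound give $\Delta(x)=O(\sqrt{b\ln N})$ with high probability.

Summing over neighborhoods, both $|\mathcal E|$ and the expected number of nodes with $x_v\ne y_v$ are at most $Nb/d$. Markov's inequality gives the bound on $\mathrm{err}(x)$. ∎

### A.2 Proof of Theorem 4.2

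The hypotheses and the definition of $\xi_v$ give, for large $N$,
$$d\theta=N^{-\eta},\quad \varepsilon\le N^{-\eta}\theta,\quad \mathrm E\xi_v=O(\theta\ln N),\quad \mathrm P(\xi_v\ge a)\ge\min\Big(1,\frac\theta{2a}\Big)\ \text{ for }0<a\le\tfrac12. \tag{3}$$

**Patches.** A *patch* $z$ is a set of pairs $(v,k)$ with distinct nodes $v$ and with $k\ne\pi_v$. Let $\pi^z$ be the labeling obtained by making these changes to $\pi$. Words such as "disjoint", "meets" and "sparse" refer to the nodes of a patch.

The *weight* of $z$ is $w(z)=W(\pi^z)/W(\pi)$. It is the product of the factors $w(v,k)=g_v(k)/g_v(\pi_v)$. We always have $g_v\le1$. Moreover, $g_v(\pi_v)=1$ for $v\notin\mathcal E$, and $g_v(\pi_v)\ge1/\Lambda_v$ for $v\in\mathcal E$. Hence
$$\xi_v\le w(v,k)\le\Lambda_v+\xi_v,\qquad w(v,k)<1\ \text{ if }v\notin\mathcal E,\qquad w(v,k)\le\Lambda_v\ \text{ if }v\in\mathcal E. \tag{4}$$

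**Trades.** A *$t$-trade* is a minimal nonempty patch $z$ such that $\pi^z$ satisfies nodes $1,\dots,t$. Disjoint patches have additive effects on counts. So a labeling satisfies nodes $1,\dots,t$ exactly when its patch is a disjoint union of $t$-trades.

Suppose that a nonempty patch $A$ is properly contained in a $t$-trade. Then $\pi^A$ fails to satisfy some first node $i(A)\le t$, and every $t$-trade containing $A$ has a further node in $\mathcal N(i(A))$. By induction,
$$\text{at most }(Kd)^j\ t\text{-trades of size }|A|+j\text{ contain a given nonempty patch }A. \tag{5}$$

**Lemma A.2.** *With high probability, the following holds for all $0\le t\le N$. Every sparse $t$-trade of weight at least $1$ has at most $m$ nodes, and no neighborhood meets $m$ pairwise disjoint such trades.*

Let $\mathcal F_t$ be the set of labelings that satisfy nodes $1,\dots,t$ and differ from $\pi$ on a sparse set. A *$t$-optimum* is a maximizer of $W$ on $\mathcal F_t$. Split its patch into $t$-trades. Each has weight at least $1$, since otherwise deleting it would increase $W$. Lemma A.2 and (4) then give:

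(∗) Each trade of a $t$-optimum has at most $m$ nodes and contains an unreliable node. Every neighborhood meets fewer than $m$ of these trades.

In particular, after changing a bounded number of labels in a $t$-optimum, the difference from $\pi$ is still sparse.

**Heavy completions.** Let $T$ be a set of nodes, $A$ a nonempty patch with nodes in $T$, and $1\le j\le m$. Let $\mathcal P(t,T,A,j)$ be the family of patches $P$ of size $j$ that avoid $T$ and make $A\cup P$ a $t$-trade. This family is not random. A member $P$ of such a family $\mathcal P$ is *heavy* if
$$w(P)\ge|\mathcal P|\,(\theta/\lambda)^j,\qquad\text{where }\lambda=\ln^2N.$$
By (3) and (5), every member of weight at least $1$ is heavy. Put $l_0=2m^2+m$.

**Lemma A.3.** *With high probability, every nonempty family $\mathcal P(t,T,A,j)$ with $|T|\le1+ml_0$ has a heavy member.*

A *$t$-chain* starts from a set $T$ consisting of one node. Each step adds to $T$ the nodes of a heavy member of some family $\mathcal P(t',T,A,j)$ with $t'\in\{t-1,t\}$.

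**Lemma A.4.** *With high probability, for all $1\le t\le N$, every $t$-chain of at most $l_0$ steps adds fewer than $m$ unreliable nodes.*

**Lemma A.5.** *Suppose that the conclusions of Lemmas A.2–A.4 hold. Then every $(t-1)$-optimum differs from some $t$-optimum in at most $2m^3$ places.*

We can now finish the proof. The labeling $y$ maximizes $W$ over all labelings. Each pair $(v,y_v)$ with $y_v\ne\pi_v$ is a $0$-trade of weight at least $1$, so $y\in\mathcal F_0$ by Lemma A.2. Hence $x^0$ is a $0$-optimum.

If $x^{t-1}$ is a $(t-1)$-optimum, then all candidates at step $t$ lie in $\mathcal F_t$ by (∗), and one of them is a $t$-optimum by Lemma A.5. So $x^t$ is a $t$-optimum. It follows that $x^N$ satisfies every node.

By (∗), $x^N$ differs from $\pi$ in at most $m|\mathcal E|$ places. By Markov's inequality, $|\mathcal E|\le N\varepsilon\ln N$ with high probability. ∎

### A.3 Proof of Theorem 4.3

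We use the following form of the reduction of Ajtai (1996) and Micciancio and Regev (2007).

**Fact (Gentry et al., 2008).** *Let $M$, $\psi$ and the prime $Q$ be polynomially bounded in $n$, with $Q\ge\psi\cdot\omega(\sqrt{n\log n})$. Suppose that a polynomial-time algorithm, given a uniform $\mathbf Z\in\mathbb Z_Q^{n\times M}$, finds with non-negligible probability a nonzero $z\in\mathbb Z^M$ with $\mathbf Zz\equiv0\pmod Q$ and $\|z\|_2\le\psi$. Then SIVP can be approximated within $\psi\cdot\tilde O(\sqrt n)$ in randomized polynomial time.*

**Parameters.** Put $D=d/K$ and fix a rational $0<\kappa\le\min(\alpha,\beta\delta)/10$. Given $n$, take the least admissible $N\ge n^{1/\kappa}$, so that $n=\Theta(N^\kappa)$. Choose an integer $\mu\in[ne^J,2ne^J]$ and a prime $Q\in[\mu n^2,2\mu n^2]$. We apply the Fact with $M=n^2$ and $\psi=\mu n$.

Let $H$ be the largest power of two with $Hn^2\mu\le D/20$, and put $L=\lfloor3D/(4H)\rfloor$. Since $de^{-J}\ge N^{\beta\delta}$,
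$$H=\Theta(de^{-J}/n^3)\to\infty,\qquad L\ge n^2\mu,\qquad HL=(\tfrac34-o(1))D.$$

Given $\mathbf Z$, replace each row by the rows formed from its binary digits. This gives a $0/1$ matrix $\mathbf B$ with $O(n\ln N)$ rows, and $\mathbf Bz=0$ implies $\mathbf Zz\equiv0$.

**The planted labeling.** Split the nodes into $N/d$ groups of size $d$, and call two of them $\Gamma_0$ and $\Gamma_1$. Place $H$ disjoint *blocks* in $\Gamma_0$. Block $a$ consists of the following ordered sets.

- Sets $V_{a,1},\dots,V_{a,n^2}$ of $\mu$ nodes each, with union $V_a$. Their labels are independent and uniform in $\{1,2\}$. Put $u_{a,j}=\mathrm{cnt}_1(V_{a,j},\pi)$.
- A set $F_a$ of $n^2\mu$ nodes. The first $\sum_ju_{a,j}$ have label 2 and the rest have label 1. Thus $V_a\cup F_a$ has $n^2\mu$ nodes of each of these labels.
- Two *pools* $Y_{a,1}$ and $Y_{a,2}$ of $L$ nodes each, labeled 1 and 2 respectively.

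The blocks use at most $4D/5$ nodes of each label. Give all other nodes fixed labels, so that every group has $D$ nodes of each label.

**Tests.** A *test* is a pair $(S,S')$ of node sets, called its sides. A labeling *passes* it if both sides have the same label counts. Block $a$ has the following *local tests*.

1. For each pool and each $l=1,2,4,\dots$ below $L$, put $l'=\min(l,L-l)$. Compare nodes $1,\dots,l'$ of the pool with nodes $l+1,\dots,l+l'$. A labeling that passes these tests is constant on each pool.
2. For each row $i$ of $\mathbf B$, let $S=\bigcup_{j:B_{ij}=1}V_{a,j}$. Let $S'$ consist of the first $(\mathbf Bu_a)_i$ nodes of $Y_{a,1}$ and the first $|S|-(\mathbf Bu_a)_i$ nodes of $Y_{a,2}$.

List them as $(S_{a,i},S'_{a,i})$ for $i\le h$, where $h=O(n\ln N)$. Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $H$. It has one constant row, and its other rows sum to zero. The *global tests* are as follows.

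1. For each row $b$ of $\mathbf H$ and each $i\le h$, exchange the sides of $(S_{a,i},S'_{a,i})$ whenever $\mathbf H_{ba}=-1$. Then take the union over $a$ on each side.
2. For each nonconstant row $b$ and each $c\in\{1,2\}$, compare the first nodes of the pools $Y_{a,c}$ having $\mathbf H_{ba}=1$ with the first nodes of those having $\mathbf H_{ba}=-1$.

The labeling $\pi$ passes every test.

**Lemma A.6.** *One can construct in polynomial time a graph $\mathcal R$ such that:*

1. *$(\mathcal R,\pi)$ satisfies Assumption 4.1, and $\Gamma_0$ is the neighborhood of some node;*
2. *$|\mathrm{cnt}_k(S,x)-\mathrm{cnt}_k(S',x)|\le2\Delta(x)$ for every global test, label $k$ and labeling $x$;*
3. *$\mathcal R$ depends only on $\mathbf B$ and the vectors $\mathbf Bu_a$. The neighborhood of a node of $V_a$ depends only on $\mathbf B$, and contains $V_a\cup F_a$.*

Given $x$, let $k_1$ be its most frequent label on the first nodes of the pools $Y_{a,1}$. Put $\hat u_{a,j}=\mathrm{cnt}_{k_1}(V_{a,j},x)$.

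**Lemma A.7.** *If $\Delta(x)\le N^{-\alpha}\sqrt{de^{-J}}$, then $\mathbf B\hat u_a=\mathbf Bu_a$ for all but $o(H)$ blocks.*

**Lemma A.8.** *For each $a$, any estimator based on $(\mathbf Z,\mathcal R,\mathcal G)$ equals $u_a$ with probability $o(1)$, uniformly over $a$ and over estimators.*

Suppose that the algorithm excluded by the theorem exists. Given $\mathbf Z$, sample $\pi$, build $\mathcal R$, sample $\mathcal G$ and run the algorithm. By Lemma A.8 and Markov's inequality, with high probability $\hat u_a=u_a$ for at most $H/2$ blocks. By Lemma A.7, with probability at least $1/2-o(1)$ some block therefore gives
$$z=\hat u_a-u_a\ne0,\qquad\mathbf Bz=0,\qquad\|z\|_2\le\mu n.$$
The reduction knows every $u_a$, so it can output this $z$. By the Fact, this contradicts the lattice assumption. ∎

## Appendix B. Proof of technical lemmas

For $(a,b)\in\{(p,q),(r,s)\}$, Assumption 4.2 gives $I(a,b)\asymp(a-b)^2/a$. Both $\chi^2$-divergences between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$ have this order too. In particular, $Nr=\Omega(\ln N)$.

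### B.1 Proof of Lemma A.1

**The labeling $\sigma^0$.** Let $\mathbf\Theta\in\{0,1\}^{N\times K}$ be the membership matrix of $\pi$. We use two results of Lei and Rinaldo (2015).

- By their Theorem 5.2, a graph with independent edges of probability at most $r=\Omega(\ln N/N)$ has a centered adjacency matrix of norm $O(\sqrt{Nr})$ with high probability.
- By their Lemmas 5.1 and 5.3, the clustering procedure in Step 2 makes $o(N)$ mistakes on any symmetric matrix within $o(N)$ of $\mathbf\Theta\mathbf\Theta^\top$ in operator norm.

We have $\mathrm E\mathbf X=\gamma(r-s)(\mathbf\Theta\mathbf\Theta^\top-\mathbf R\circ\mathbf\Theta\mathbf\Theta^\top)$, where $\circ$ is the entrywise product. So with high probability
$$\Big\|\frac{\mathbf X}{\gamma(r-s)}-\mathbf\Theta\mathbf\Theta^\top\Big\|\le\frac dK+O\Big(\frac{N}{\gamma\sqrt{NI(r,s)}}\Big)=o(N).$$
Condition on the set of spectral pairs and on their edges. Rename the planted clusters so that $\sigma^0$ differs from $\pi$ on $o(N)$ nodes.

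The remaining marks are conditionally independent. By Chernoff bounds, the following hold with high probability for every $v$.

- It owns $(1+o(1))\gamma N/K$ pairs outside $\mathcal R$ into each cluster, and $o(\gamma N)$ pairs to nodes mislabeled by $\sigma^0$.
- All but $o(d)$ of its pairs in $\mathcal R$, and all but $o(N)$ of its other pairs, are main.

Now condition on all marks.

**One pair.** Let $Q_1$ and $Q_0$ be the laws of $A_{uv}$ for equal and unequal labels. Let $I_{uv}$ be the corresponding value, $I(p,q)$ or $I(r,s)$. Give $u$ a label $\sigma_u$. Changing the label of $v$ from $\pi_v$ to $k$ multiplies the likelihood of $A_{uv}$ by some $f_{vu}\in\{1,Q_1/Q_0,Q_0/Q_1\}$. The $\chi^2$ bounds give
$$\mathrm Ef_{vu}\le e^{O(I_{uv})}. \tag{6}$$
If $\sigma_u=\pi_u$, then
$$\mathrm E\sqrt{f_{vu}}=e^{-I_{uv}/2}\ \text{ when }\pi_u\in\{\pi_v,k\},\qquad f_{vu}=1\ \text{ otherwise.} \tag{7}$$

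**The labeling $\sigma^1$.** By (6), (7) and Markov's inequality,
$$\mathrm P(\sigma^1_v\ne\pi_v)\le Ke^{-\Omega(\gamma NI(r,s))}=o(1).$$
These events use disjoint sets of pairs, so they are independent. By Hoeffding's inequality, with high probability $\sigma^1$ makes $o(d)$ mistakes in every neighborhood, and hence $o(N)$ in total. Condition on the owned edges.

**The scores.** Fix a sparse $T$ and labels $k_v\ne\pi_v$ for $v\in T$. Use $\sigma=\sigma^1$, and put $f_{vu}=1$ for $v\notin T$. Then
$$\prod_{v\in T}e^{(\ell_v(k_v)-\ell_v(\pi_v))/2}=\prod_{uv\text{ main}}\sqrt{f_{vu}f_{uv}},$$
and the factors on the right are independent.

Use (7) for pairs with $v\in T$, $u\notin T$ and $\sigma^1_u=\pi_u$. Use (6) and Cauchy–Schwarz for the other main pairs meeting $T$. At each $v\in T$, the first kind includes all but $o(d)$ pairs in $\mathcal R$ and all but $o(N)$ other pairs. The expectation is therefore at most $e^{-(1-o(1))J|T|}$.

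Summing over the $(K-1)^{|T|}$ choices of labels and using $J=O(\ln N)$ proves (2). ∎

### B.2 Proof of Lemma A.2

The $\xi_v$ are independent of each other and of the scores. Expanding $\prod(\Lambda_v+\xi_v)$ and using (2)–(4) gives
$$\mathrm Ew(z)\le(\theta N^{o(1)})^{|z|}\quad\text{for every sparse patch }z.$$

By (5), there are at most $N(Kd)^j$ $t$-trades of size $j$. By Markov's inequality, the first assertion fails with probability at most
$$N(N+1)\sum_{j>m}N^{-(\eta-o(1))j}=o(1).$$

At most $(Kd)^j$ $t$-trades of size $j$ meet a given neighborhood. A union of $m$ disjoint trades of size at most $m$ is sparse. So the probability that $m$ such trades, each of weight at least $1$, meet this neighborhood is at most
$$\Big(\sum_{j=1}^mN^{-(\eta-o(1))j}\Big)^m\le N^{-3+o(1)}.$$
Take a union bound over $t$ and the neighborhood. ∎

### B.3 Proof of Lemma A.3

Fix a nonempty family $\mathcal P=\mathcal P(t,T,A,j)$. For a patch $B$, let $\nu(B)$ be the number of members containing $B$. Suppose that $|B|<j$ and $\nu(B)\ge1$. Every such member has a node in the set $S$ of nodes of $\mathcal N(i(A\cup B))$ outside $A\cup B$. For $v\in S$, put $a_v=\max_k\nu(B\cup\{(v,k)\})$. Then
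$$\sum_{v\in S}a_v\ge\nu(B)/K.$$

Let $\tau=\theta\nu(B)/\lambda$. The terms with $a_v<2\tau$ sum to at most $2d\tau\le\nu(B)/(2K)$. For every other $v$, (3) gives
$$\mathrm P(\xi_va_v\ge\tau)\ge\min\Big(1,\frac{\lambda a_v}{2\nu(B)}\Big).$$
By independence, except with probability $e^{-\lambda/(4K)}$, some new pair $(v,k)$ satisfies
$$\xi_v\,\nu(B\cup\{(v,k)\})\ge(\theta/\lambda)\,\nu(B). \tag{8}$$
There are $N^{O(1)}$ choices of $(\mathcal P,B)$, so with high probability this holds for all of them.

Start from $B=\emptyset$ and apply (8) $j$ times. We reach a member $P$, with $\nu(P)=1$, such that $\prod_{v\in P}\xi_v\ge|\mathcal P|(\theta/\lambda)^j$. By (4), $P$ is heavy. ∎

### B.4 Proof of Lemma A.4

Fix $t$, a starting node, and a possible sequence of $l\le l_0$ steps $P_i\in\mathcal P_i$. Let $U$ be the set of added nodes, and fix $U_0\subseteq U$ of size $m$. If every $P_i$ is heavy and $U_0\subseteq\mathcal E$, then (4) gives
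$$(\theta/\lambda)^{|U|}\prod_i|\mathcal P_i|\le\prod_{v\in U_0}\Lambda_v\prod_{v\in U\setminus U_0}(\Lambda_v+\xi_v).$$
The size of $U$ is bounded. By (2), (3) and Markov's inequality, this event has probability at most
$$\frac{(\varepsilon/\theta)^mN^{o(1)}}{\prod_i|\mathcal P_i|}\le\frac{N^{-3+o(1)}}{\prod_i|\mathcal P_i|}.$$

Sum over the steps from last to first. Given the earlier steps, there are boundedly many choices of $(t',A,j)$, and the sum over $P_i\in\mathcal P_i$ cancels the factor $1/|\mathcal P_i|$. There are boundedly many choices of $l$ and $U_0$, and $N^2$ choices of $t$ and the starting node. The total is $N^{-1+o(1)}$. ∎

### B.5 Proof of Lemma A.5

Let $x$ be a $(t-1)$-optimum and $x'$ a $t$-optimum. Split their patches into $(t-1)$-trades and $t$-trades respectively. Call these the *chosen* trades, and let $X$ be the set of their nodes. Each node lies in at most two chosen trades. A set *cuts* a trade if it contains some but not all of its nodes.

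**Claim.** *Every $v\in X$ lies in a set of at most $2m^2$ nodes that cuts no chosen trade.*

We grow a $t$-chain from $T=\{v\}$. While $T$ cuts a chosen trade, pick such a trade $z$, preferring one with no unreliable node in $T$. Write $z=A\cup P$, where $A$ is the part in $T$. Let $t'\in\{t-1,t\}$ be the index of the optimum to which $z$ belongs. Then $P$ is a member of $\mathcal P=\mathcal P(t',T,A,|P|)$.

*Case 1: $A$ has no unreliable node.* Then $w(A)<1\le w(z)$, so $w(P)>1$ and $P$ is heavy. Add $P$ to $T$. By (∗), this adds an unreliable node.

*Case 2: $A$ has an unreliable node.* Lemma A.3 provides a heavy $P'\in\mathcal P$. If $P'$ meets $X$, add $P'$ to $T$. Otherwise, replacing $z$ by $A\cup P'$ in its optimum gives another member of $\mathcal F_{t'}$. Optimality gives $w(P)\ge w(P')$, so $P$ is heavy, and we add $P$.

Every step increases $|T\cap X|$. During the first $l_0$ steps, Lemma A.4 shows that Case 1 occurs fewer than $m$ times and that $|T\cap\mathcal E|\le m$.

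Whenever Case 1 is unavailable, every chosen trade meeting $T$ has an unreliable node in $T$. At most $2m$ chosen trades then meet $T$, so $|T\cap X|\le2m^2$. Hence Case 2 occurs at most $2m^2$ times.

The process therefore stops in fewer than $l_0$ steps. At the end, $T\cap X$ cuts no chosen trade and has at most $2m^2$ nodes. This proves the claim.

By (∗), fewer than $m$ trades of $x$ meet $\mathcal N(t)$. Apply the claim to one node of each, and let $U$ be the union of the resulting sets. Then $|U|\le2m^3$, the set $U$ contains these trades, and it cuts no chosen trade.

Let $x''$ equal $x'$ on $U$ and $x$ elsewhere. Let $x'''$ equal $x$ on $U$ and $x'$ elsewhere. The trades of $x$ outside $U$ avoid $\mathcal N(t)$, so $x''\in\mathcal F_t$. Also $x'''\in\mathcal F_{t-1}$, so $W(x''')\le W(x)$. Since
$$W(x'')W(x''')=W(x)W(x'),$$
we get $W(x'')\ge W(x')$. Thus $x''$ is a $t$-optimum, and it agrees with $x$ outside $U$. ∎

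### B.6 Proof of Lemma A.6

Start by making each group a clique with loops. We modify this graph by switches that preserve label counts, of the kind studied by Collins et al. (2026).

For a global test $(S,S')$, choose $U\subseteq\Gamma_1$ with the same planted label counts as $S$, using the first nodes of each label. At least $\lfloor D/5\rfloor$ nodes of label 1 in $\Gamma_0$ lie outside all blocks. The last $\lfloor D/5\rfloor$ nodes of label 1 in $\Gamma_1$ lie outside all sets $U$. Call the nodes of these two kinds *spare*.

Take the next unused spare nodes $v_0\in\Gamma_0$ and $v_1\in\Gamma_1$. Delete the edges from $v_0$ to $S$ and from $v_1$ to $U$. Add all edges from $v_0$ to $U$ and from $v_1$ to $S$. Repeat this with $S'$, the same $U$, and new spare nodes $v_0',v_1'$. There are at most $H(h+2)=o(D)$ global tests, so some spare nodes remain unused.

Different switches change different edges, and no loop is removed. The nodes $v_0$ and $v_1$ exchange sets with equal planted label counts. Each node of $S\cup U$ exchanges one neighbor of label 1 for another. So Assumption 4.1 is preserved. An unused spare node of $\Gamma_0$ keeps the neighborhood $\Gamma_0$. This proves item 1.

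Item 2 follows by subtracting the counts of
$$\mathcal N(v_0)=(\Gamma_0\setminus S)\cup U\qquad\text{and}\qquad\mathcal N(v_0')=(\Gamma_0\setminus S')\cup U.$$

For item 3, the sides and their planted label counts are determined by $\mathbf B$ and the vectors $\mathbf Bu_a$. Which sides contain a given node of $V_a$ depends only on $\mathbf B$, and such a node loses only spare neighbors. ∎

### B.7 Proof of Lemma A.7

Write $\Delta=\Delta(x)$. Our parameters give $h\Delta^2=O(Hn^4N^{-2\alpha}\ln N)=o(H)$.

Fix $i$ and $k$, and put $f_a=\mathrm{cnt}_k(S_{a,i},x)-\mathrm{cnt}_k(S'_{a,i},x)$. The global tests of the first kind give $\|\mathbf Hf\|_\infty\le2\Delta$. Therefore
$$\|f\|_2^2=\|\mathbf Hf\|_2^2/H\le4\Delta^2.$$
The entries of $f$ are integers. Summing over $i$ and $k$, at most $4Kh\Delta^2=o(H)$ blocks have a local test that $x$ fails.

Next fix $c\in\{1,2\}$ and a label $k$. Let $\chi_a$ indicate that $x$ gives label $k$ to the first node of $Y_{a,c}$, and let $\bar\chi$ be the average of the $\chi_a$. The same calculation, applied to $\chi-\bar\chi\mathbf 1$ and the tests of the second kind, gives
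$$H\bar\chi(1-\bar\chi)\le4\Delta^2=o(H).$$
So one label $k_c$ appears on all but $o(H)$ of these nodes.

Thus, in all but $o(H)$ blocks, $x$ passes every local test and equals $k_c$ throughout $Y_{a,c}$ for $c=1,2$. If $k_1=k_2$, then
$$\mathrm{cnt}_{k_1}(\Gamma_0,x)\ge(2-o(1))HL=(\tfrac32-o(1))D>D+\Delta.$$
This is impossible because $\Gamma_0$ is a neighborhood. So $k_1\ne k_2$. In these blocks, the local tests of the second kind, read at label $k_1$, state that $\mathbf B\hat u_a=\mathbf Bu_a$. ∎

### B.8 Proof of Lemma A.8

Condition on $\mathbf Z$ and on the labels in all other blocks. For $v\in V_a$, let $O_v=(A_{uv})_{u\notin V_a\cup F_a}$. By item 3 of Lemma A.6, the pairs $(\pi_v,O_v)$ are independent. Let $P_1$ and $P_2$ be the laws of $O_v$ under the two labels, and put $\zeta_v=\ln(P_1(O_v)/P_2(O_v))$. Call $v$ *ambiguous* if $|\zeta_v|\le\omega$, where $\omega=(\ln N)^{2/3}$.

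**Every $V_{a,j}$ has an ambiguous node.** For each of the labels 1 and 2, $O_v$ involves $D-n^2\mu$ representatives of $v$ and $(N-d)/K$ other nodes. Hence $\sum\sqrt{P_1P_2}\ge e^{-J}$.

Consider the product law proportional to $\sqrt{P_1P_2}$. Under it, $\zeta_v$ has mean zero, because the contributions of the two labels cancel. A pair in $\mathcal R$ is present with probability at most $p$, and its presence changes $\zeta_v$ by $O((p-q)/p)$. So it contributes variance $O(I(p,q))$. Likewise, each other pair contributes $O(I(r,s))$, and the total variance is $O(J)=o(\omega^2)$.

By Chebyshev's inequality, $v$ is ambiguous with probability at least $1/2$ under this law. Changing measure, it is ambiguous with probability at least $\frac12e^{-J-\omega/2}$ under both $P_1$ and $P_2$. Since $\mu\ge ne^J$, the probability that some $V_{a,j}$ has no ambiguous node is at most
$$n^2\exp(-ne^{-\omega/2}/2)=o(1).$$
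Outside this event, let $v_j$ be the first ambiguous node of $V_{a,j}$.

**The remaining edges at the $v_j$ are uninformative.** At most $2n^4\mu$ pairs join some $v_j$ to $V_a\cup F_a$, and all of them lie in $\mathcal R$. Resample them independently as $\mathrm{Ber}(q)$, and call the new graph $\tilde{\mathcal G}$. We have $I(p,q)\le KJ/d$. Given $\pi$ and all $O_v$, the Hellinger bound shows that the squared total variation distance between the laws of $\mathcal G$ and $\tilde{\mathcal G}$ is at most
$$2n^4\mu\,I(p,q)=O(n^5e^JJ/d)=O(N^{5\kappa-\beta\delta}\ln N)=o(1).$$
So we may give the estimator $\tilde{\mathcal G}$ in place of $\mathcal G$.

**Guessing $u_a$.** Let $\mathcal D$ consist of all $O_v$ and the labels of all nodes of $V_a$ other than the $v_j$. Given $\mathcal D$, the $n^2$ labels $\pi_{v_j}$ are independent, and each takes either value with probability at most $1-e^{-\omega}/2$. Guessing $u_a$ is equivalent to guessing all of them.

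Put $\tau=(\mathbf Bu_a,\sum_ju_{a,j})$, which takes $e^{O(n\ln^2N)}$ values. It determines $\mathcal R$ and the labels of $F_a$. So $(\mathcal R,\tilde{\mathcal G})$ can be generated from $\mathcal D$, $\tau$ and independent randomness. A union bound over the values of $\tau$ shows that the estimator succeeds with probability at most
$$e^{O(n\ln^2N)}\,\big(1-e^{-\omega}/2\big)^{n^2}.$$
This is $o(1)$, because $n=\Theta(N^\kappa)$ and $e^\omega=N^{o(1)}$. ∎
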